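\documentclass[a4paper]{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[chapter]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Conv}{Conv}

\begin{document}
\title{Navier--Stokes Equation on the Rectangle:\\ A Short Proof of Controllability by Eight Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the 2D Navier--Stokes system on a rectangle, under Lions boundary conditions, with a control acting on eight fixed low modes. S.~S.~Rodrigues proved that, in any positive time, this system is $L^2$-approximately controllable and solidly controllable in every finite set of observed modes, and that a natural exhausting sequence of its Galerkin approximations is exactly controllable. We give one short proof of the three statements, with the same eight modes, for every rectangle and every positive viscosity. We use Coron's return method, in the form given to it by Nersesyan, around a flow that occupies a single mode at each instant. The linearized equation is never solved: a density lemma and an $L^2$ energy estimate are enough.
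\end{abstract}

\tableofcontents

\chapter{Introduction}

Controllability of a fluid through a few of its Fourier modes was established on the torus by A.~Agrachev and A.~Sarychev \cite{AS05}, and on the rectangle by S.~S.~Rodrigues \cite{Rod}. The purpose of this paper is a simpler proof of the theorem for the rectangle.

Fix $a,b,\nu,T>0$ and put $R:=(0,a)\times(0,b)$. The system is
\begin{align}
u_t+(u\cdot\nabla)u+\nabla p&=\nu\Delta u+F+v,&\nabla\cdot u&=0&&\text{in }R,\label{ns}\\
u\cdot\mathbf n&=0,&\nabla^\bot\cdot u&=0&&\text{on }\partial R.\label{bc}
\end{align}
Here $u$ is the velocity, $p$ the pressure, $\mathbf n$ the outer normal and $\nabla^\bot:=(-\partial_2,\partial_1)$. The conditions \eqref{bc} are the \emph{Lions boundary conditions}. We work in the spaces
\[
H:=\{u\in L^2(R)^2\mid\nabla\cdot u=0,\ u\cdot\mathbf n=0\text{ on }\partial R\},\qquad V:=H\cap H^1(R)^2,
\]
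and the force $F\in L^2(0,T,H)$ is given. The \emph{modes} are the Stokes eigenfunctions
\[
W_k:=\nabla^\bot\psi_k,\qquad \psi_k:=\sin\frac{k_1\pi x_1}{a}\,\sin\frac{k_2\pi x_2}{b},\qquad k\in\mathcal K^\infty:=\{1,2,\dots\}^2 .
\]
For an integer $N\ge1$ let
\[
\mathcal K^N:=\{1,\dots,N+2\}^2\setminus\{(N+2,N+2)\}.
\]
The \emph{control} $v(t)$ must be a combination of the eight fields $W_k$, $k\in\mathcal K^1$.

With such controls, and at the prescribed time $T$, we prove the three controllability statements that make up the main result of \cite{Rod}:
\begin{enumerate}
\item for every finite $N$, the Galerkin approximation on the modes $\mathcal K^N$ is \emph{exactly controllable} (Corollary~\ref{galerkin});
\item the full system is \emph{solidly controllable in every finite-dimensional observed component} (Theorem~\ref{solid});
\item the full system is \emph{$L^2$-approximately controllable} (Corollary~\ref{approx}).
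\end{enumerate}
In \cite{Rod} these are stated for initial data in $V$, a time-independent force and bounded measurable controls. Here the initial datum may be any element of $H$, and the controls are smooth.

The proof in \cite{Rod} starts with many controlled modes and removes them layer by layer, each time through relaxation and fast oscillating controls. The Galerkin systems need a separate Lie-algebraic argument. For a survey of this method, including rectangles with $a\ne b$, see \cite{AS08}. It was streamlined by A.~Shirikyan \cite{Shi}, and recast in terms of scaling limits by N.~Glatt-Holtz, D.~Herzog and J.~Mattingly \cite{GHM}. In all these versions an approximation of nonlinear trajectories is iterated, and uniformity in the parameters has to be carried through the iteration.

The argument closest to ours is the linear test of V.~Nersesyan \cite{Ner}, which adapts the return method of J.-M.~Coron \cite{Cor} to low modes forcing on the 3D torus and has no such iteration. It relies on the evolution operator of the linearized Euler equation in Sobolev spaces and on an approximate right inverse of its control-to-state map. Its reference flow is a superposition of modes whose interactions have to be cancelled by the control, so the control space gets larger \cite[Theorem 2.2, Remark 2.4]{Ner}.

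We change this scheme in two places. First, our reference flow switches between \emph{single} modes. Each of them is a steady Euler flow, so there is nothing to cancel and the eight modes suffice. Second, we ask that the linearized equation hold only up to a small residual. This is achieved by a few lines of duality, with curves that involve finitely many modes, so that neither a solution theory for the linearized equation nor higher order estimates are needed. The argument treats the full system and its Galerkin approximations together. On the algebraic side, the inductive step of the saturation proof, which in \cite{Rod} is split by parity into many families of pairs of modes, becomes one $2\times2$ determinant that does not involve $a$ or $b$.

The other ideas are borrowed. The rescaling \eqref{ansatz} and the form of the control come from \cite{Cor,Ner}, and affine dependence on the target appears in \cite{Ner}. Separating modes by means of coefficients that are rough in time is the idea behind the observable functions of S.~Kuksin, V.~Nersesyan and A.~Shirikyan \cite{KNS}, also used in \cite{Ner}. That the eight modes saturate is due to \cite{Rod}; for the form of saturation in which one factor stays among the controlled modes, see \cite{PR} and the references there. The passage from uniform approximation to exact projections follows \cite{AS05,Shi}. Apart from elementary analysis, we take as known only the classical well-posedness of the periodic 2D equation and Brouwer's fixed point theorem.

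Chapter~\ref{Ch:eq} fixes the setting and contains the energy estimate. In Chapter~\ref{Ch:lin} we prove saturation and the density lemma. Chapter~\ref{Ch:app} gives approximate controllability, uniformly over compact sets of targets, and Chapter~\ref{Ch:obs} deduces the two exact statements.

\chapter{Solutions and Their Stability.}\label{Ch:eq}

\section{The Spaces and the Operators.}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $H$, and put $\|u\|:=\|\nabla u\|_{L^2}$. Extend $u\in H$ so that $u_1$ is odd in $x_1$ and even in $x_2$, while $u_2$ is even in $x_1$ and odd in $x_2$. This identifies $H$ and $V$ with the divergence free fields of class $L^2$ and $H^1$ on the torus $\mathbb R^2/(2a\mathbb Z\times2b\mathbb Z)$ that have these symmetries. Such fields have zero mean, and their Fourier expansion shows that $\{W_k\mid k\in\mathcal K^\infty\}$ is an orthogonal basis of $H$ and of $V$.

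As usual, $A,B:V\to V'$ are defined by
\[
\langle Au,z\rangle:=\int_R\nabla u:\nabla z\,dx,\qquad
\langle Bu,z\rangle:=\int_R(u\cdot\nabla)u\cdot z\,dx .
\]
Then
\[
AW_k=\lambda_kW_k,\qquad\lambda_k:=\pi^2\bigl(k_1^2/a^2+k_2^2/b^2\bigr).
\]
The symmetric bilinear map associated with $B$ is
\[
Q(u,w):=B(u+w)-Bu-Bw .
\]

From now on $N\in\{1,2,\dots\}\cup\{\infty\}$ is fixed. Let $E_N$ be the space of \emph{finite} linear combinations of the $W_k$ with $k\in\mathcal K^N$. Let $H_N$ be its closure in $H$, and $P_N$ the orthogonal projection onto $H_N$. Thus $E_1$ is the control space, $H_N=E_N$ for finite $N$, $H_\infty=H$, and $P_\infty$ is the identity. We put $B_N:=P_NB$ and $Q_N:=P_NQ$.

\section{Existence and Uniqueness.}

Fix $u_0\in H_N$ and, for $v\in L^2(0,T,E_1)$, consider
\begin{equation}\label{sys}
\dot u+\nu Au+B_Nu=P_NF+v,\qquad u(0)=u_0 .
\end{equation}
For finite $N$ this is the \emph{$\mathcal K^N$-Galerkin approximation}. It is an ordinary differential equation, and its solutions are global because $(B_Nu,u)=0$.

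For $N=\infty$ it is the weak form of \eqref{ns}--\eqref{bc}. We recall the classical theorem for divergence free fields of zero mean on a 2D torus (\cite[Section 3]{Tem}, \cite[Chapter II, Section 7]{FMRT}). For an initial datum in $L^2$ and a force in $L^2(0,T,L^2)$, there is a unique solution in $C([0,T],L^2)\cap L^2(0,T,H^1)$, and its time derivative lies in $L^2(0,T,H^{-1})$. If the datum is in $H^1$, the solution is strong: it lies in $C([0,T],H^1)\cap L^2(0,T,H^2)$.

By uniqueness, the solution inherits the two reflection symmetries of the data. Hence \eqref{sys} has a unique solution
\[
u\in C([0,T],H)\cap L^2(0,T,V),\qquad\dot u\in L^2(0,T,V'),
\]
and for $u_0\in V$ it is the strong solution considered in \cite{Rod}. For every $N$ we define the \emph{end point map} by
\[
\mathbb E(v):=u(T).
\]

\section{Continuity.}

\begin{Lemma}\label{stab}
Let $u$ solve \eqref{sys}, let $0\le t_0<T$, and let $w$ be a $C^1$ function from $[t_0,T]$ into a finite-dimensional subspace of $E_N$, with residual
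\[
\rho:=\dot w+\nu Aw+B_Nw-P_NF-v .
\]
Then
\begin{equation}\label{gron}
|u(T)-w(T)|\le\exp\Bigl(\int_{t_0}^T\|\nabla w\|_{L^\infty}\,dt\Bigr)\Bigl(|u(t_0)-w(t_0)|+\int_{t_0}^T|\rho|\,dt\Bigr).
\end{equation}
Moreover, $\mathbb E:L^2(0,T,E_1)\to H_N$ is continuous.
\end{Lemma}

\begin{proof}
Put $z:=u-w$. We have $(u\cdot\nabla)u-(w\cdot\nabla)w=(u\cdot\nabla)z+(z\cdot\nabla)w$ and $\int_R(u\cdot\nabla)z\cdot z\,dx=0$. Subtracting the two equations and testing with $z=P_Nz$ gives
\begin{equation}\label{energy}
\frac12\frac d{dt}|z|^2+\nu\|z\|^2=-\int_R(z\cdot\nabla)w\cdot z\,dx-(\rho,z).
\end{equation}
The right-hand side is at most $\|\nabla w\|_{L^\infty}|z|^2+|\rho||z|$. Gronwall's inequality, applied to $(|z|^2+\theta)^{1/2}$ with $\theta\downarrow0$, yields \eqref{gron}.

Identity \eqref{energy} also holds when $w$ is the solution of \eqref{sys} for a fixed control $\tilde v$, with $\rho=\tilde v-v$. By Ladyzhenskaya's inequality $\|z\|_{L^4}^2\le C|z|\|z\|$, the integral in \eqref{energy} is bounded in absolute value by
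\[
C|z|\|z\|\|w\|\le\nu\|z\|^2+C'\|w\|^2|z|^2 .
\]
In the same way we obtain
$|\mathbb E(v)-\mathbb E(\tilde v)|\le\exp\bigl(C'\int_0^T\|w\|^2dt\bigr)\int_0^T|v-\tilde v|\,dt$,
so $\mathbb E$ is continuous at $\tilde v$.
\end{proof}

\chapter{Saturation and the Linearized Equation.}\label{Ch:lin}

\section{Interaction of Two Modes.}

The formulas for $\psi_k$, $W_k$ and $\lambda_k$ make sense for all $k\in\mathbb Z^2$. Put $e_k:=W_k/\lambda_k$ and $e_{0,0}:=0$. Then $e_k$ is odd in each of its two indices; in particular it vanishes when one of them is zero.

\begin{Lemma}\label{inter}
For $m=(h,l)$ and $n=(i,j)$ in $\mathcal K^\infty$,
\begin{multline}\label{Q}
Q(W_m,W_n)=\frac{\pi^2(\lambda_n-\lambda_m)}{4ab}\Bigl[(hj-li)(e_{i+h,j+l}-e_{i-h,j-l})\\
+(hj+li)(e_{i-h,j+l}-e_{i+h,j-l})\Bigr].
\end{multline}
In particular $BW_m=0$, and $Q_N$ maps $E_N\times E_N$ into $E_N$.
\end{Lemma}

\begin{proof}
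Write $\{f,g\}:=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. For $u=\nabla^\bot\psi\in E_\infty$ we have the vorticity identity $\nabla^\bot\cdot\bigl((u\cdot\nabla)u\bigr)=\{\psi,\Delta\psi\}$. Since $\psi_k$ vanishes on $\partial R$, integration by parts gives $(Bu,W_k)=-\int_R\{\psi,\Delta\psi\}\psi_k\,dx$. Polarizing,
\[
(Q(W_m,W_n),W_k)=(\lambda_n-\lambda_m)\int_R\{\psi_m,\psi_n\}\psi_k\,dx .
\]
The formula $2\sin\alpha\cos\beta=\sin(\alpha+\beta)+\sin(\alpha-\beta)$, used in each variable, gives
\begin{multline*}
\{\psi_m,\psi_n\}=\frac{\pi^2}{4ab}\Bigl[(hj-li)(\psi_{i+h,j+l}-\psi_{i-h,j-l})\\
+(hj+li)(\psi_{i-h,j+l}-\psi_{i+h,j-l})\Bigr].
\end{multline*}
Finally $\int_R\psi_{k'}\psi_k\,dx=(e_{k'},W_k)$ for all $k'\in\mathbb Z^2$. So both sides of \eqref{Q} have the same scalar product with every $W_k$.
\end{proof}

\section{The Eight Modes Saturate.}

\begin{Proposition}\label{sat}
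Let $S$ be a linear space with $E_1\subseteq S\subseteq E_N$. Suppose that $Q_N(W_m,W_n)\in S$ whenever $m\in\mathcal K^1$ and $W_n\in S$. Then $S=E_N$.
\end{Proposition}

\begin{proof}
We may assume $N\ge2$. For $k\in\mathbb Z^2$ let $c_k$ be the class of $P_Ne_k$ in the quotient $E_N/S$; it is odd in each index. We know that $c$ vanishes on $\mathcal K^1$, and must show that it vanishes on $\mathcal K^N$. By \eqref{Q}, the pair $m=(h,l)$, $n=(i,j)$ gives the relation
\begin{equation}\label{rel}
(hj-li)(c_{i+h,j+l}-c_{i-h,j-l})+(hj+li)(c_{i-h,j+l}-c_{i+h,j-l})=0,
\end{equation}
provided that $m\in\mathcal K^1$, $n\in\mathcal K^N$, $c_n=0$ and $\lambda_m\ne\lambda_n$. The last condition is automatic if $h\le i$, $l\le j$ and $m\ne n$.

\medskip\noindent{\sc The corner.} We show that $c_{3,3}=0$. If $a\ne b$, then $\lambda_{1,2}\ne\lambda_{2,1}$, and the pair $(1,2),(2,1)$ gives $-3c_{3,3}=0$. If $a=b$, then $\lambda_{1,3}\ne\lambda_{2,2}$, and we use four pairs:
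\begin{align*}
(1,1),(1,3):&\qquad 2c_{2,4}=0,\\
(1,2),(2,3):&\qquad -c_{3,5}+7c_{1,5}=0,\\
(1,3),(2,2):&\qquad -4c_{3,5}+8c_{1,5}=0,\\
(1,1),(2,4):&\qquad 2c_{3,5}+6c_{1,5}-6c_{3,3}=0 .
\end{align*}
The first relation makes the last pair available, since $(2,4)\in\mathcal K^N$. The second and third give $c_{3,5}=c_{1,5}=0$, and then the last gives $c_{3,3}=0$.

\medskip\noindent{\sc Adding a row.} Suppose that $c$ vanishes on $\{1,\dots,r\}\times\{1,\dots,s\}$, for integers $3\le r,s\le N+2$. For $2\le i\le r-1$, the pairs $(1,1),(i,s)$ and $(1,2),(i,s-1)$ give
\begin{align*}
(s-i)\,c_{i+1,s+1}+(s+i)\,c_{i-1,s+1}&=0,\\
(s-1-2i)\,c_{i+1,s+1}+(s-1+2i)\,c_{i-1,s+1}&=0 .
\end{align*}
The determinant is $2i(s+1)\ne0$, so $c_{i-1,s+1}=c_{i+1,s+1}=0$. The first relation holds for $i=1$ too, and then it reads $(s-1)c_{2,s+1}=0$. Hence $c$ vanishes on $\{1,\dots,r\}\times\{1,\dots,s+1\}$.

Exchanging the two coordinates preserves $\mathcal K^1$ and $\mathcal K^N$, and only changes the sign of \eqref{rel}. So a column can be added in the same way. Starting from $r=s=3$, we cover $\mathcal K^N$.
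\end{proof}

\begin{Remark}
Although we do not need it, this contains the statement of \cite{Rod} that $\mathcal K^1$ is G-saturating. Put $\Lambda_0:=\mathcal K^1$ and
\[
G_j:=\Span\{W_n,\,Q(W_m,W_n)\mid m\in\mathcal K^1,\ n\in\Lambda_j\},\quad
\Lambda_{j+1}:=\{k\in\mathcal K^\infty\mid W_k\in G_j\}.
\]
Proposition~\ref{sat}, with $N=\infty$ and $S=\bigcup_jG_j$, shows that the finite sets $\Lambda_j$ exhaust $\mathcal K^\infty$. Since $B(W_m+tW_n)=tQ(W_m,W_n)$ for all real $t$, the spaces $X_j:=\Span\{W_n\mid n\in\Lambda_j\}$ satisfy $X_{j+1}\subseteq X_j\pm\Conv B(X_j)$ for both signs. This is the required property.
\end{Remark}

\section{A Switching Flow. The Density Lemma.}

We need a standard construction from measure theory (compare \cite{Rud}).

\begin{Lemma}\label{sets}
There are disjoint measurable sets $I_m\subset(0,1)$, $m\in\mathcal K^1$, each of which meets every open subinterval in a set of positive measure. Their indicator functions can be approximated arbitrarily well in $L^1$ by functions $\chi_m\in C_c^\infty(0,1)$ with $0\le\chi_m\le1$ and pairwise disjoint supports.
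\end{Lemma}

\begin{proof}
Enumerate the pairs $(J,m)$, where $m\in\mathcal K^1$ and $J\subset(0,1)$ is an open interval with rational end points. For each pair in turn, choose in $J$ a nowhere dense compact set of positive measure (a fat Cantor set) disjoint from those already chosen. This is possible because a finite union of nowhere dense sets misses a subinterval of $J$. Let $I_m$ be the union of the sets with label $m$.

For the second claim, take compact subsets of the $I_m$ of nearly full measure. They are disjoint, so they have smooth cut-off functions supported in disjoint and arbitrarily small neighborhoods.
\end{proof}

Define the \emph{switching flow}
\[
U(\tau):=\sum_{m\in\mathcal K^1}\mathbf 1_{I_m}(\tau)\,W_m,\qquad\tau\in(0,1).
\]
For a linear space $X\subseteq E_N$, let $\mathcal D(X)$ be the linear span of the functions $\phi(\tau)\xi$ with $\phi\in C_c^\infty(0,1)$ and $\xi\in X$. A prime denotes $d/d\tau$.

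\begin{Lemma}[Density Lemma]\label{dens}
The functions
\[
q'+Q_N(U,q)-\eta,\qquad q\in\mathcal D(E_N),\quad\eta\in\mathcal D(E_1),
\]
form a dense subspace of $L^2(0,1,H_N)$.
\end{Lemma}

\begin{proof}
Let $z\in L^2(0,1,H_N)$ be orthogonal to all of them. For $\xi\in E_N$ put $z_\xi(\tau):=(z(\tau),\xi)$. Taking $q=\phi\xi$ and $\eta=0$, we find that
\begin{equation}\label{adj}
z_\xi'=(z,Q_N(U,\xi))
\end{equation}
in the sense of distributions. The right-hand side is in $L^2(0,1)$, so we may take every $z_\xi$ to be continuous.

Let $S:=\{\xi\in E_N\mid z_\xi\equiv0\}$. Taking $q=0$ shows that $E_1\subseteq S$. Let $\xi\in S$ and $m\in\mathcal K^1$, and put $\zeta:=Q_N(W_m,\xi)\in E_N$. On $I_m$ we have $U=W_m$, so \eqref{adj} gives $z_\zeta=0$ almost everywhere on $I_m$. The continuous function $z_\zeta$ therefore vanishes on a dense set, and so $\zeta\in S$. By Proposition~\ref{sat}, $S=E_N$. Hence $z=0$.
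\end{proof}

\chapter{$L^2$-Approximate Controllability.}\label{Ch:app}

All three controllability statements follow from the next theorem.

\begin{Theorem}\label{main}
Let $1\le N\le\infty$ and $u_0\in H_N$. For every compact set $Y\subset H_N$ and every $\varepsilon>0$, there are $\xi_1,\dots,\xi_d\in E_N$ and $v_0,\dots,v_d\in C_c^\infty((0,T),E_1)$ such that the controls
\begin{equation}\label{affine}
v^y:=v_0+\sum_{j=1}^d(y,\xi_j)\,v_j
\end{equation}
satisfy $|\mathbb E(v^y)-y|\le\varepsilon$ for all $y\in Y$.
\end{Theorem}

\begin{proof}
Put $M:=\max_{m\in\mathcal K^1}\|\nabla W_m\|_{L^\infty}$ and fix $\gamma>0$ with $(2e^M+1)\gamma<\varepsilon$. Let $\bar u$ be the solution of \eqref{sys} with $v=0$. By compactness there are orthonormal $\xi_1,\dots,\xi_d\in E_N$ such that the orthogonal projection $\Pi$ onto their span moves each point of $Y\cup\{\bar u(T)\}$ by at most $\gamma$.

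\medskip\noindent{\sc A path to the target.} Put $y_0:=1$ and $y_j:=(y,\xi_j)$ for $1\le j\le d$; these numbers are bounded as $y$ runs over $Y$. The segment from $\Pi\bar u(T)$ to $\Pi y$ is $\sum_{j=0}^dy_j\ell_j$, where
\[
\ell_0(\tau):=(1-\tau)\Pi\bar u(T),\qquad\ell_j(\tau):=\tau\xi_j\quad(1\le j\le d).
\]
Use Lemma~\ref{dens} to approximate $-\ell_j'-Q_N(U,\ell_j)$. This gives $q_j\in\ell_j+\mathcal D(E_N)$ and $\eta_j\in\mathcal D(E_1)$ such that $q_j'+Q_N(U,q_j)-\eta_j$ is as small as we wish in $L^2$, hence in $L^1$. We may therefore arrange that $q:=\sum_{j=0}^dy_jq_j$ and $\eta:=\sum_{j=0}^dy_j\eta_j$ satisfy
\begin{equation}\label{small}
\sup_{y\in Y}\int_0^1|q'+Q_N(U,q)-\eta|\,d\tau<\gamma .
\end{equation}
Note that $q(0)=\Pi\bar u(T)$ and $q(1)=\Pi y$. For $y\in Y$ and $\tau\in[0,1]$, the values $q(\tau)$ stay in a bounded subset of one finite-dimensional subspace of $E_N$. Below, $C$ denotes constants that depend only on this subset and on $a,b,\nu$.

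\medskip\noindent{\sc Smoothing.} Let $\tilde U:=\sum_{m\in\mathcal K^1}\chi_mW_m$, with $\chi_m$ as in Lemma~\ref{sets}. Since
\[
|Q_N(U-\tilde U,q)|\le C\sum_{m\in\mathcal K^1}|\mathbf 1_{I_m}-\chi_m|,
\]
we can choose the $\chi_m$ so that \eqref{small} remains true with $\tilde U$ in place of $U$. At each $\tau$ at most one $\chi_m$ is nonzero. By Lemma~\ref{inter} and the definition of $M$,
\begin{equation}\label{steady}
B\tilde U(\tau)=0,\qquad\|\nabla\tilde U(\tau)\|_{L^\infty}\le M .
\end{equation}

\medskip\noindent{\sc Rescaling.} Let $0<\delta<T$. Put $v^y:=0$ on $[0,T-\delta]$ and, for $t=T-\delta+\delta\tau$ with $\tau\in[0,1]$, put
\begin{equation}\label{ansatz}
\begin{aligned}
w(t)&:=\delta^{-1}\tilde U(\tau)+q(\tau),\\
v^y(t)&:=\delta^{-2}\tilde U'(\tau)+\delta^{-1}\bigl(\nu A\tilde U(\tau)+\eta(\tau)\bigr).
\end{aligned}
\end{equation}
Since $AE_1=E_1$, this control is $E_1$-valued. It is smooth, compactly supported in $(0,T)$, and of the form \eqref{affine}. By \eqref{steady} we have $B_Nw=\delta^{-1}Q_N(\tilde U,q)+B_Nq$, so the residual of $w$ is
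\[
\rho=\delta^{-1}\bigl(q'+Q_N(\tilde U,q)-\eta\bigr)+\nu Aq+B_Nq-P_NF .
\]
As $dt=\delta\,d\tau$, it follows that
\[
\int_{T-\delta}^T|\rho|\,dt\le\gamma+C\delta+\int_{T-\delta}^T|F|\,dt,\qquad
\int_{T-\delta}^T\|\nabla w\|_{L^\infty}\,dt\le M+C\delta .
\]
The solution $u$ with control $v^y$ coincides with $\bar u$ up to time $T-\delta$, and $\tilde U$ vanishes at $\tau=0$ and $\tau=1$. Therefore
\[
|u(T-\delta)-w(T-\delta)|\le|\bar u(T-\delta)-\bar u(T)|+\gamma,\qquad|w(T)-y|\le\gamma .
\]
Now Lemma~\ref{stab} with $t_0=T-\delta$, together with the continuity of $\bar u$, gives
\[
\limsup_{\delta\to0}\ \sup_{y\in Y}|\mathbb E(v^y)-y|\le2\gamma e^M+\gamma<\varepsilon .
\]
It remains to fix a sufficiently small $\delta$.
\end{proof}

Taking $N=\infty$ and a single point for $Y$, we obtain:

\begin{Corollary}\label{approx}
For every $u_0\in H$ and $T>0$, the states that system \eqref{ns}--\eqref{bc} reaches from $u_0$ at time $T$, with smooth $E_1$-valued controls, are dense in $H$.
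\end{Corollary}

\chapter{Observed Components and Galerkin Approximations.}\label{Ch:obs}

\section{Solid Controllability in Observed Component.}

We use the notion of solid covering from \cite{AS08,Rod}.

\begin{Definition}
Let $L$ be a finite-dimensional space and $\Omega\subset L$ a bounded open set. A continuous map $\Phi:\overline\Omega\to L$ \textbf{covers} a set $X\subset L$ \textbf{solidly} if $X\subseteq\Psi(\Omega)$ for every continuous $\Psi:\overline\Omega\to L$ that is sufficiently close to $\Phi$ in the uniform norm.
\end{Definition}

\begin{Theorem}\label{solid}
Let $1\le N\le\infty$ and $u_0\in H_N$. Let $\Pi_L$ be the orthogonal projection onto a finite-dimensional subspace $L\subseteq H_N$, and let $X\subset L$ be bounded. Then there are an open ball $\Omega\subset L$ and an affine map $y\mapsto v^y$ from $L$ into $C_c^\infty((0,T),E_1)$ such that
\[
\Phi:\overline\Omega\to L,\qquad\Phi(y):=\Pi_L\mathbb E(v^y),
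\]
is continuous and covers $X$ solidly. In particular, $\Pi_L$ maps the attainable set at time $T$ onto $L$.
\end{Theorem}

\begin{proof}
Choose $r>0$ with $|x|\le r$ for all $x\in X$, and put $\Omega:=\{y\in L\mid|y|<r+3\}$. Apply Theorem~\ref{main} with $Y=\overline\Omega$ and $\varepsilon=1$. Then $|\Phi(y)-y|\le1$ on $\overline\Omega$, and $\Phi$ is continuous by Lemma~\ref{stab}.

Let $\Psi:\overline\Omega\to L$ be continuous with $|\Psi-\Phi|\le1$, and let $x\in X$. The map
\[
y\mapsto x+y-\Psi(y)
\]
sends the closed ball $\{y\in L\mid|y|\le r+2\}\subset\Omega$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $\Psi(y)=x$.
\end{proof}

The statement of \cite{Rod} is the case in which $N=\infty$, $u_0\in V$, the space $L$ is spanned by finitely many modes, and $X$ is a ball. There the family of controls is also shown to be $L^2$-continuous in its parameter and uniformly bounded. For $y\in\overline\Omega$ both properties are immediate from \eqref{affine}.

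\section{Exact Controllability of Galerkin Approximations.}

\begin{Corollary}\label{galerkin}
Let $N$ be finite, $T>0$ and $u_0,u_1\in H_N$. There is a smooth $E_1$-valued control that steers the $\mathcal K^N$-Galerkin approximation from $u_0$ at time $0$ to $u_1$ at time $T$.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{solid} with $L=H_N$ and $X=\{u_1\}$.
\end{proof}

\begin{Remark}
Piecewise constant controls also suffice in Corollary~\ref{galerkin}. Replace $v_0,\dots,v_d$ in \eqref{affine} by step functions close to them in $L^2$. Since $\mathbb E$ is continuous and $\{v^y\mid y\in\overline\Omega\}$ is compact in $L^2$, the resulting map $\Psi$ is uniformly close to $\Phi$, so its image still contains $u_1$.
\end{Remark}

\end{document}
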